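# Escaping Saddle Points with Stochastic Function Values: A Faster Method and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to find an $(\epsilon,\delta)$-approximate second-order stationary point in dimension $d$. As in the work of Zhang, Xiong and Gu, the components are $\ell$-smooth and $\rho$-Hessian Lipschitz, the gradient noise is at most $\sigma$, and the initial gap is at most $\Delta$. Put $\nu=\min\{\ell,\sqrt{\rho\sigma}\}$. For small $\epsilon$, every $\delta\ge\nu\epsilon/\sigma$, and every $d$ above a polynomial threshold, we prove that the optimal query complexity is
$$\tilde\Theta\Big(d\Delta\Big(\frac{\sigma\nu}{\epsilon^3}+\frac{\rho^2\nu^2}{\delta^5}\Big)\Big).$$
The lower bound covers all randomized algorithms, even with exact values and unlimited reuse of samples. The upper bound comes from an accelerated negative curvature finder. It improves the guarantee of ZO-SPIDER-NCF in every dimension and reduces to the accelerated deterministic rate when the noise is small.

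## 1 Introduction

Many learning tasks lead to the nonconvex problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
A point with a small gradient may be a saddle, so the usual target is a second-order stationary point (SOSP), where $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\delta I$. We consider zeroth-order (ZO) algorithms, which see only values $f_i(x)$. We work in the online setting, where the complexity may not depend on $n$.

One approach alternates descent with negative curvature finding (NCF), as in Neon2 [2] and SPIDER [3]. Zhang, Xiong and Gu [1] carried it over to function values. Their stochastic and deterministic NCF routines cost $\tilde O(d\ell^2/\delta^2)$ and $\tilde O(d\sqrt{\ell/\delta})$ queries, respectively. Their best online method, ZO-SPIDER-NCF, costs $\tilde O(d(\epsilon^{-3}+\epsilon^{-2}\delta^{-2}+\delta^{-5}))$. Zhang and Gu [4] later accelerated the deterministic case.

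More recent progress uses derivative oracles. Wu et al. [7] removed the mixed term $\epsilon^{-2}\delta^{-2}$ using stochastic gradients and Hessian-vector products. Chen et al. [6] showed that $\delta^{-5}$ falls to $\delta^{-3}$ if full Hessians are available, samples can be reused, and each sample is Hessian Lipschitz. Finite differences turn both methods into ZO algorithms; see Table 1.

**Table 1.** Function queries for finding an SOSP, with $\rho=\Delta=1$ and $\delta\le\sqrt\epsilon$. Logarithms and initialization costs are omitted. FD stands for finite differences.

| Result | Setting | Type | Function queries |
|---|---|---|---|
| ZO-GD-NCF [1] | Deterministic | Upper | $d(\ell\epsilon^{-2}+\sqrt\ell\,\delta^{-3.5})$ |
| [4], $\delta=\sqrt\epsilon$ | Deterministic | Upper | $d\sqrt\ell\,\epsilon^{-1.75}$ |
| ZO-SPIDER-NCF [1] | Stochastic | Upper | $d(\sigma\ell\epsilon^{-3}+\sigma\ell\epsilon^{-2}\delta^{-2}+\ell^2\epsilon^{-1}\delta^{-3}+\ell^2\delta^{-5})$ |
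| [7] with FD † | Stochastic | Upper | $d(\epsilon^{-3}+\delta^{-5})$ |
| [6] with FD † | Stochastic | Upper | $d\epsilon^{-3}+d^2(\epsilon^{-2}+\epsilon^{-1}\delta^{-2}+\delta^{-3})$ |
| **Theorem 2** | Both | Upper | $d(\sigma\nu\epsilon^{-3}+\nu^2\delta^{-5}+\sqrt\ell\,\delta^{-3.5})$ |
| [6] †‡ | Stochastic | Lower | $\epsilon^{-3}+\delta^{-3}$ |
| **Theorem 3** ‡, $\delta\ge\nu\epsilon/\sigma$ | Stochastic | Lower | $d(\sigma\nu\epsilon^{-3}+\nu^2\delta^{-5})$ |

† treats $\ell$ and $\sigma$ as constants. ‡ requires large $d$.

However, the known lower bounds do not tell us whether these rates are optimal. The $\delta^{-5}$ bounds of [5, 7] use fresh samples that need not be Hessian Lipschitz. The bound of [6] allows reuse and has smooth samples, but it reaches only $\delta^{-3}$ and has no factor $d$. Xia and Yuan [8] obtain a factor $d$ for first-order stationarity without requiring smooth samples. This leaves the following question: *how many function values are needed to escape saddle points under the assumptions of [1]?*

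**Contributions.**

- We give one NCF routine for both the stochastic and the deterministic setting, with cost $\tilde O(d(\sqrt{\ell/\delta}+\nu^2/\delta^2))$ (Theorem 1).
- We use it to improve the bound of ZO-SPIDER-NCF (Theorem 2). Both mixed terms disappear, $\nu$ replaces $\ell$ in the stochastic terms, and the remaining term is accelerated. For constant $\ell$ and $\sigma$, the exponents of $\epsilon$ and $\delta$ already follow from [7]. Our gain there is in the dependence on smoothness and noise.
- Our main result is a lower bound that matches both stochastic terms in every parameter, including $d$ (Theorem 3). It raises the previous lower bound from $\epsilon^{-3}+\delta^{-3}$ to $d(\epsilon^{-3}+\delta^{-5})$ whenever $\delta\ge\nu\epsilon/\sigma$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. The letter $C$ denotes absolute constants that may change between occurrences. Tildes hide powers of logarithms of $d$ and of the problem parameters.

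**Definition 1.** A point $x$ is an $(\epsilon,\delta)$-SOSP if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\delta I$.

**Definition 2.** A ZO algorithm adaptively chooses pairs $(i,x)$, possibly at random, and receives the exact value $f_i(x)$. Each pair counts as one query. Indices may be repeated, and the output may be any point.

We use the hypotheses under which ZO-SPIDER-NCF is analyzed [1, Assumption 2].

**Assumption 1.** Each $f_i$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Moreover, $f(x_0)-\inf f\le\Delta$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.

### 2.1 ZO Estimators

Coordinate-wise central differences approximate $\nabla f_i(x)$ to any prescribed accuracy with $2d$ queries. Subtracting the estimates at $x+v$ and $x$, both with spacing $\|v\|$, gives $\nabla^2f_i(x)v$ with error at most $\rho\|v\|^2(1/2+\sqrt d/3)$ [1, Lemma 1]. After rescaling $v$, therefore, $4d$ queries give $\nabla^2f_i(x)v$ with error at most $\xi'\|v\|$, for any prescribed $\xi'>0$.

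### 2.2 Hessian Noise

Landau's classical interpolation argument turns the bound on gradient noise into a bound on Hessian noise.

**Lemma 1.** Under Assumption 1, $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le2\nu$, where $\nu=\min\{\ell,\sqrt{\rho\sigma}\}$.

## 3 Accelerated Zeroth-Order Negative Curvature Finding

This section develops the NCF routine. It applies inverse iteration with a decreasing shift, as in [11, 12], to a sampled Hessian. The linear systems are solved with mini-batch momentum, an idea used for power iteration in [13].

**Lemma 2.** Let $\hat H$ be the average of $m$ component Hessians at a point. Suppose that $\delta\le\min\{\ell,\mu\}$ and $\hat H\succeq-\frac\mu2I$, and put $y^*=(\hat H+\mu I)^{-1}r$. For $\xi,p\in(0,1/2]$, a routine $\mathrm{Solve}(\mu,r,\xi)$ returns $y$ with $\|y-y^*\|\le\xi\|y^*\|$ with probability at least $1-p$. It uses
$$O\Big(d\big(m+\sqrt{\ell/\delta}+\nu^2/\delta^2\big)\log\frac1{\xi p}\Big)$$
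queries.

> **Algorithm 1: ZO-NCF-Accelerated** $(x,\delta,p)$
>
> 1. Draw $m=1+\lceil C(\nu/\delta)^2\log(2d/p)\rceil$ independent uniform indices. Let $\hat H$ denote the average of their Hessians at $x$. This matrix is never formed.
> 2. Set $t=\lceil C\log(2d\ell/(\delta p))\rceil$ and $\xi=(4/5)^t/(2t)$.
> 3. For $j=\lceil\log_{8/7}(\ell/\delta)\rceil,\dots,1,0$:
>    - Set $\theta=(8/7)^j\delta$ and draw $z$ uniformly from the unit sphere.
>    - Repeat $z\leftarrow\theta\,\mathrm{Solve}(2\theta,z,\xi)$ a total of $t$ times, and set $v=z/\|z\|$.
>    - Estimate $v^{\mathsf T}\hat Hv$ to within $\delta/16$. If the estimate is at most $-5\theta/8$, return $v$.
> 4. Return $\bot$.

**Theorem 1.** Suppose that Assumption 1 holds and $0<\delta\le\ell$. With probability at least $1-p$, Algorithm 1 satisfies $\|\hat H-\nabla^2f(x)\|\le\delta/16$ and does one of the following:

- It returns a unit vector $v$ with $v^{\mathsf T}\nabla^2f(x)v\le-\delta/2$.
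- It returns $\bot$, and both $\hat H\succeq-\delta I$ and $\nabla^2f(x)\succeq-\delta I$ hold.

It uses $\tilde O\big(d(\sqrt{\ell/\delta}+\nu^2/\delta^2)\big)$ queries.

## 4 Application to Finding Local Minima

We now combine Algorithm 1 with regularized Newton steps. Gradients are tracked by the dyadic estimator of [6, 7]. We also borrow from those papers the observation that randomly signed curvature steps can be charged by their squared lengths. For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared.

> **Algorithm 2: ZO-Newton-NCF** $(x_0,\epsilon,\delta)$
>
> Set $K=\lceil C(1+\rho^2\Delta/\delta^3)\rceil$, $J=2+\lceil\log_2K\rceil$, $b_*=CJ^2\epsilon^{-2}\log(2dK)$ and $h=\sqrt{\epsilon/\rho}/16$. For $k=0,\dots,K-1$:
>
> 1. If $k=0$, let $g_0$ average estimates of $\nabla f_i(x_0)$ over $1+\lceil b_*\sigma^2\rceil$ fresh indices. Otherwise, let $g_k-g_{k^-}$ average estimates of $\nabla f_i(x_k)-\nabla f_i(x_{k^-})$ over $1+\lceil b_*\min\{\sigma^2,\nu^2\|x_k-x_{k^-}\|^2\}\rceil$ fresh indices.
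> 2. Run Algorithm 1 at $x_k$ with $p=1/(36K)$. If it returns $v\ne\bot$, set $x_{k+1}=x_k\pm(\delta/\rho)v$ with a uniform sign, and go to the next iteration.
> 3. If $\|g_k\|\le3\epsilon/4$, return $x_k$.
> 4. Using the same $\hat H$, compute $s=\mathrm{Solve}(\mu,-g_k,\delta/(100\ell))$ for $\mu=2\sqrt{\rho\epsilon},4\sqrt{\rho\epsilon},8\sqrt{\rho\epsilon},\dots$ until $\mu\|s\|\ge\epsilon/8$. Set $x_{k+1}=x_k+\min\{1,h/\|s\|\}\,s$.

**Theorem 2.** Suppose that Assumption 1 holds and $0<\delta\le\sqrt{\rho\epsilon}\le\ell$. With probability at least $3/4$, Algorithm 2 returns an $(\epsilon,\delta)$-SOSP within
$$\tilde O\left(d\left[\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\nu\Delta}{\epsilon^3}+\Big(1+\frac{\rho^2\Delta}{\delta^3}\Big)\Big(\sqrt{\frac\ell\delta}+\frac{\nu^2}{\delta^2}\Big)\right]\right)$$
queries.

**Remark 1.** Each term is bounded by a term of [1, Theorem 6]. For $\ell=\rho=\Delta=1$, $\delta=\sqrt\epsilon$ and $\sigma\le1$, our bound is $\tilde O(d(\sigma^{3/2}\epsilon^{-3}+\epsilon^{-7/4}))$. The deterministic rate of [4] thus persists up to $\sigma=\epsilon^{5/6}$. At that noise level, the bound of [1] is $d\epsilon^{-5/2}$, and the one obtained from [6, Theorem 4.1] is at least $d\epsilon^{-13/6}$.

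## 5 A Matching Lower Bound

**Theorem 3.** Fix $\ell,\rho,\sigma,\Delta>0$. Consider a randomized ZO algorithm that makes at most $Q$ queries. Suppose that it returns an $(\epsilon,\delta)$-SOSP with probability at least $1/2$ on every instance of (1) satisfying Assumption 1.

**(a)** If $\epsilon$ is sufficiently small and $d\ge\epsilon^{-3}$, then for every $\delta$,
$$Q\ge\frac{d\,\sigma\nu\Delta}{\epsilon^3\log^C(1/\epsilon)}.$$

**(b)** If $\delta$ is sufficiently small, $\epsilon\le\sigma\delta/\nu$ and $d\ge\delta^{-9}$, then
$$Q\ge\frac{d\,\rho^2\nu^2\Delta}{\delta^5\log^C(1/\delta)}.$$

Only the meaning of "sufficiently small" depends on $\ell,\rho,\sigma,\Delta$.

The difficulty in (b) is that consecutive saddles lie at distance about $\delta/\rho$. Hessian Lipschitz noise barely changes over that distance, so it cannot be renewed at each saddle.

We therefore place all the noise in one fixed quadratic form. Its mean contains many hidden cycles of logarithmic length, most of which are decoys. Each saddle exposes one vector of one cycle, and escaping it requires finding the opposite vector. The decoys make work done in advance useless. Knowledge then decays geometrically along the cycle until about $d\nu^2/\delta^2$ further queries have been made.

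Several ingredients come from earlier work. Gated chains with a squashed input appear in [14], and negative curvature chains in [5]. Quadratic bridges with scheduled disclosure appear in [9, 15], and a stick-breaking localization in [6]. Recursive bounds on the overlap with a planted vector are used in [16, 17].

**Corollary 1.** Fix $\ell,\rho,\sigma,\Delta>0$. For sufficiently small $\epsilon$, all $\delta\ge\nu\epsilon/\sigma$ and all $d\ge\max\{\epsilon^{-3},\delta^{-9}\}$, the optimal number of queries is
$$\tilde\Theta\Big(d\Delta\Big(\frac{\sigma\nu}{\epsilon^3}+\frac{\rho^2\nu^2}{\delta^5}\Big)\Big).$$

**Remark 2.** This range contains the common choices $\delta=\sqrt{\rho\epsilon}$ and $\delta=\epsilon^{2/3}$. Some polynomial condition on $d$ is necessary: for $\delta\asymp\epsilon$ and $d\ll\epsilon^{-2}$, the method of [6] is faster. Low dimension also helps in the deterministic case [10].

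**Remark 3.** Theorem 3 remains true, without the factor $d$, if each query returns the value, the gradient and one Hessian-vector product of a component. The $\delta^{-3}$ rate of [6] therefore cannot be attained with Hessian-vector products in place of full Hessians.

## 6 Conclusion

We improved the query bounds for zeroth-order saddle escape and showed that the resulting stochastic rate is optimal, up to logarithms, in high dimension. The optimal rate in intermediate dimensions and the optimal rate for $\delta\ll\nu\epsilon/\sigma$ are not determined here.

## References

[1] H. Zhang, H. Xiong, B. Gu. Zeroth-order negative curvature finding: Escaping saddle points without gradients. NeurIPS, 2022.

[2] Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.

[3] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

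[4] H. Zhang, B. Gu. Faster gradient-free methods for escaping saddle points. ICLR, 2023.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[6] Q. Chen, W. Wu, H. Zhang, et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[7] Wu et al. Theorems 3.3 and 3.4 of reference 9 in [6]. These results are quoted as reported in [6].

[8] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[9] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[10] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.

[11] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

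[12] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

[13] P. Xu, B. He, C. De Sa, I. Mitliagkas, C. Ré. Accelerated stochastic power iteration. AISTATS, 2018.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] H. Zhang, W. Wu, C. Zhang, et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[16] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[17] P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

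# Appendix

## A Auxiliary Lemmas

**Lemma 3** ([18, Theorem 1.3], with dilation for vectors). Take $m$ independent centered vectors in $\mathbb R^d$, or symmetric $d\times d$ matrices, each of norm at most $B$. Their average has norm above $t$ with probability at most $2(d+1)\exp(-mt^2/(8B^2))$.

**Lemma 4** ([19, Theorem II.13]). Let a $k\times m$ matrix with $m\le k$ have independent $N(0,1/k)$ entries. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $(\sqrt m+t)/\sqrt k$ of $1$.

**Proof of Lemma 1.** The function $g=f_i-f$ has a $2\rho$-Lipschitz Hessian. For a unit vector $v$ and $r>0$,
$$\|\nabla g(x+rv)-\nabla g(x-rv)-2r\nabla^2g(x)v\|\le2\rho r^2.$$
Hence $\|\nabla^2g(x)v\|\le\inf_{r>0}(\sigma/r+\rho r)=2\sqrt{\rho\sigma}$. Smoothness gives the other bound, $2\ell$. ∎

## B Proofs for Negative Curvature Finding

**Proof of Lemma 2.** Assume first that Hessian-vector products are exact. Put
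$$B=\hat H+\mu I,\qquad \bar\ell=\ell+\mu,\qquad \omega=\sqrt{\mu/(2\bar\ell)},\qquad q=1-\omega.$$
Let $B_t$ be $\mu I$ plus the average of $b$ Hessians drawn independently from the $m$ given ones. Lemma 1 gives $\mathbb E\|(B_t-B)y\|^2\le16\nu^2\|y\|^2/b$. Starting from $y_{-1}=y_0=0$, iterate
$$y_{t+1}=y_t+q^2(y_t-y_{t-1})-(B_ty_t-r)/\bar\ell.$$

The spectrum of $B/\bar\ell$ lies in $[\omega^2,1]$, so that of $X=((1+q^2)I-B/\bar\ell)/(2q)$ lies in $[0,1]$. Let $U_t$ be the Chebyshev polynomials of the second kind. Solving the recursion gives
$$y_t-y^*=-q^t\big(U_t(X)-qU_{t-1}(X)\big)y^*-\frac1{\bar\ell}\sum_{s<t}q^{t-1-s}U_{t-1-s}(X)(B_s-B)y_s.$$
At $\cos\phi\in[0,1]$ we have $|U_t|\le t+1$ and
$$|U_t-U_{t-1}|=\frac{|\cos((t+\frac12)\phi)|}{\cos(\phi/2)}\le\sqrt2.$$
The terms of the sum are martingale differences, and $\sum_{j\ge0}(j+1)^2q^{2j}\le2/\omega^3$. Taking $b=1+\lceil3200\nu^2/(\bar\ell^2\omega^3)\rceil$, we obtain
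$$\mathbb E\|y_t-y^*\|^2\le e^{-2\omega t}(\sqrt2+\omega t)^2\|y^*\|^2+\frac1{100}\max_{s<t}\mathbb E\|y_s\|^2.$$

The first coefficient is at most $2$, so induction gives $\mathbb E\|y_t\|^2\le9\|y^*\|^2$. At $t=\lceil3/\omega\rceil$, the mean squared error is then at most $\|y^*\|^2/4$. This takes $tb=O(\sqrt{\ell/\delta}+\nu^2/\delta^2)$ products.

Now compute the residual $r-By_t$ with $m$ products, and repeat the procedure to solve for the correction. Each round divides the mean squared error by at least $4$. By Markov's inequality, $O(\log(1/(\xi p)))$ rounds give relative error $\xi/2$ with probability $1-p$.

Finally, replace the exact products by the estimates of Section 2.1. For every choice of indices, the computation is a linear recursion whose length and coefficients are bounded in terms of known parameters. Its output therefore changes by at most a known multiple of $\xi'\|r\|\le\xi'\bar\ell\|y^*\|$. Choose $\xi'\le1$ so that this is at most $\xi\|y^*\|/2$. ∎

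**Proof of Theorem 1.** By Lemmas 1 and 3, $\|\hat H-\nabla^2f(x)\|\le\delta/16$ with probability at least $1-p/2$. Divide the remaining failure probability equally among the random starts and the calls to Solve, and call each share $p'$. A returned vector satisfies
$$v^{\mathsf T}\nabla^2f(x)v\le-5\theta/8+\delta/8\le-\delta/2.$$

We claim that $\hat H\succeq-\theta I$ at the start of each round. This holds initially, since $\theta\ge\ell$. Assume it for the current round, and put $G=\theta(\hat H+2\theta I)^{-1}$, so that $0\prec G\preceq I$. By Lemma 2, the computed iterate satisfies
$$\|z_t-G^tz_0\|\le(1+\xi)^t-1\le(4/5)^t.$$

Suppose that $\hat H$ has a unit eigenvector $e$ with eigenvalue at most $-7\theta/8$. With probability at least $1-p'$, we have $|\langle e,z_0\rangle|\ge p'/\sqrt d$. Let $P$ project onto the eigenspaces with eigenvalues above $-3\theta/4$. Then
$$\|Pz_t\|\le2(4/5)^t,\qquad \|z_t\|\ge(8/9)^tp'/\sqrt d-(4/5)^t.$$
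Our choice of $t$ gives $\|Pv\|^2\le\delta/(32\ell)$. Since $\theta\le8\ell/7$,
$$v^{\mathsf T}\hat Hv\le-3\theta/4+2\ell\|Pv\|^2\le-11\theta/16,$$
and the round returns $v$.

Thus a round that does not return certifies $\hat H\succeq-\frac78\theta I$, which proves the claim. If the last round does not return, then $\hat H\succeq-\frac78\delta I$ and hence $\nabla^2f(x)\succeq-\delta I$. There are polylogarithmically many calls to Solve, so Lemma 2 gives the query bound. ∎

## C Proof of Theorem 2

Call iteration $k$ *good* if $\|g_k-\nabla f(x_k)\|\le\epsilon/128$, the conclusions of Theorem 1 hold, and every call to Solve in Line 4 is accurate.

**Gradient accuracy.** By Lemma 1, a centered gradient difference in Line 1 has norm at most $2\min\{\sigma,\nu\|x_k-x_{k^-}\|\}$. Apply Lemma 3 conditionally on the past. With probability at least $35/36$, every batch has sampling error at most $\epsilon/(256J)$. We make its finite-difference error equally small. Each $g_k$ is a sum of at most $J$ batch averages, so all the $g_k$ are then accurate.

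**Newton steps.** Consider a good iteration that reaches Line 4, and write $H=\nabla^2f(x_k)$. If $\mu\ge\ell$, the exact solution $s^*$ satisfies $\mu\|s^*\|\ge\|g_k\|/2>3\epsilon/8$. The search therefore stops at some $\mu\in[2\delta,2\ell]$. The accuracy of Solve and of $\hat H$ gives
$$\|(H+\mu I)s+g_k\|\le\delta\|s\|/8.\tag{2}$$

Write the step as $u=\alpha s$ with $0<\alpha\le1$. Using (2) and $H\succeq-\delta I$,
$$g_k^{\mathsf T}u+\tfrac12u^{\mathsf T}Hu\le-\alpha\Big[\big(1-\tfrac\alpha2\big)s^{\mathsf T}Hs+\big(\mu-\tfrac\delta8\big)\|s\|^2\Big]\le-\tfrac7{16}\mu\|s\|\|u\|\le-\tfrac7{128}\epsilon\|u\|.$$
The gradient error adds at most $\epsilon\|u\|/128$. The cubic Taylor remainder adds at most $\rho h^2\|u\|/6=\epsilon\|u\|/1536$. Hence
$$f(x_{k+1})\le f(x_k)-\epsilon\|u\|/32.\tag{3}$$

Call the step *short* if $\|u\|<h$. In that case $u=s$, and $\mu$ is not the first value tried, because acceptance of the first value forces $\|s\|\ge h$. The previous candidate $s'$ satisfied $\frac\mu2\|s'\|<\epsilon/8$. Norms of exact solutions decrease with $\mu$, so $\|s\|\le2\|s'\|$ and $\mu\|s\|\le\epsilon/2$. By (2),
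$$\|\nabla f(x_{k+1})\|\le\frac\epsilon{128}+\frac\epsilon2+\frac{\delta h}8+\frac{\rho h^2}2<\frac{5\epsilon}8.$$
A good iteration that follows a short step therefore either returns or takes a curvature step.

**Number of iterations.** For the analysis, freeze the process when it returns, or at its first bad iteration before it moves. Whether an iteration is good is decided before the sign is drawn. Allow failure probability $1/(36K)$ for Line 4 in each iteration. A bad iteration then occurs with probability at most $1/12$.

Averaged over its sign, a good curvature step lowers $f$ by at least $\delta^3/(4\rho^2)-\delta^3/(6\rho^2)$. Let $K_c$ be the number of curvature steps and $D$ the total length of the Newton steps. Together with (3), this gives
$$\frac{\delta^3}{12\rho^2}\mathbb EK_c+\frac\epsilon{32}\mathbb ED\le\Delta.\tag{4}$$
The number of iterations is at most $2K_c+D/h+2$. Since $\delta\le\sqrt{\rho\epsilon}$, its expectation is $O(1+\rho^2\Delta/\delta^3)$. For a large enough constant in $K$, it reaches $K$ with probability at most $1/12$.

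**Number of queries.** Lines 2 and 4 cost $\tilde O(dK(\sqrt{\ell/\delta}+\nu^2/\delta^2))$ in total. For Line 1, write $x_k-x_{k^-}=P_k+Z_k$, where $P_k$ sums the Newton steps and $Z_k$ sums the curvature steps. Then
$$\min\{\sigma^2,\nu^2\|P_k+Z_k\|^2\}\le2\sigma\nu\|P_k\|+2\nu^2\|Z_k\|^2.$$
Intervals $[k^-,k)$ of equal length are disjoint, and at most $J$ lengths occur. The curvature steps are martingale differences. Therefore
$$\sum_k\|P_k\|\le JD,\qquad \sum_k\mathbb E\|Z_k\|^2\le J(\delta/\rho)^2\,\mathbb EK_c.$$
By (4), the expected number of indices drawn in Line 1 is
$$\tilde O\Big(K+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\nu\Delta}{\epsilon^3}+\frac{\nu^2\Delta}{\epsilon^2\delta}\Big).$$
Since $\nu^2\le\rho\sigma$, the last term is at most $(\sigma\nu\Delta/\epsilon^3)^{2/3}(\rho^2\Delta/\delta^3)^{1/3}$, so the other terms absorb it.

The number of indices exceeds twelve times its expectation with probability at most $1/12$. Outside the three events of probability $1/12$, the algorithm returns from a good iteration within the stated budget. Its output is then an $(\epsilon,\delta)$-SOSP. ∎

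## D Proof of the Lower Bound

We construct a normalized instance and rescale it at the end. Auxiliary notation in this section is independent of the earlier sections.

### D.1 The Hard Instance

Let $L,T,k$ be positive integers, with $L$ larger than an absolute constant, and suppose that
$$R\ge L^2,\qquad \tau\ge1,\qquad LTR^2\tau\le2^L,\qquad k\ge L^8T^2R^2.\tag{5}$$
Here $T$ is the number of stages and $\tau$ is the noise level. We choose a small absolute constant $\eta$, and then a small absolute constant $c_1$. Set
$$\kappa=\frac{c_1}L,\quad \lambda=\frac{\kappa\eta^2}{240L},\quad M=\lceil LT^2R^2\rceil,\quad R'=RL\sqrt T,\quad n=\lceil(24\tau/\lambda)^2\rceil.$$
A switch $\iota\in\{0,1\}$ selects part (a) or part (b) of the theorem. Write $\hat t=t$ if $\iota=0$, and $\hat t=|t|$ if $\iota=1$.

**Scalar functions.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
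$$\Psi(b)=\chi(|b|-1),\qquad \theta''(a)=\chi(|a|-2),$$
$$\beta'(t)=-e^t\chi(t-1)\chi(4-t),\qquad \Lambda'(t)=-e^{t+4}\chi(5-|t|),$$
with $\theta(0)=\theta'(0)=\beta(0)=\Lambda(0)=0$. These functions are smooth and have the following properties.

- $\theta$ is even and convex, and it vanishes on $[-2,2]$.
- $\beta$ is bounded and nonincreasing. It vanishes on $(-\infty,1]$, is concave on $(-\infty,3]$, and satisfies $\beta',\beta''\le-1$ on $[2,3]$.
- $\Lambda$ is bounded and nonincreasing. Its derivative vanishes outside $[-5,5]$, and $\Lambda',\Lambda''\le-1$ on $[-4,4]$.

**The chain.** For $a,b,t\in\mathbb R^T$, let $\phi_j=\frac\pi2\chi(\hat t_j-2)$, and define
$$\alpha_j=\cos^2\phi_j\prod_{r<j}\sin^2\phi_r,\qquad h_j=\Lambda(a_j)+\eta\Psi(b_j)\Lambda(t_j),\qquad \Gamma=\sum_j\alpha_jh_j,$$
$$\Phi(a,b,t)=\iota\sum_j\big(2\theta(b_j)-\theta(a_j)\big)+\sum_j\beta(\hat t_j)+\eta\Gamma.$$
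The variable $t_j$ records whether stage $j$ is complete. The weights $\alpha_j$ sum to at most $1$ and select the first incomplete stage.

**Hidden vectors.** Draw independent $N(0,I_k/k)$ vectors $u_{m,l}$ for $m\in[M]$ and $l\in\mathbb Z_{2L}$, and $v_j$ for $j\in[T]$. Let $U$ and $V$ be the matrices with these columns. We call $(u_{m,l})_l$ *cycle* $m$. Independently, draw $k\times k$ matrices $W_1,\dots,W_n$ with independent $N(0,1/k)$ entries. Put
$$S=\sum_{m,l}u_{m,l}u_{m,l-1}^{\mathsf T},\qquad A_i=S+\tau W_i.$$
Write $\bar A$ and $\bar W$ for the averages over $i$.

**Squashing.** Fix a smooth, concave, nondecreasing $\varrho$ with $\varrho(r)=r$ on $[0,1]$ and $\varrho$ constant on $[2,\infty)$. Let $\Pi_R(y)=R\varrho(\|y\|/R)\,y/\|y\|$. This map is the identity on the ball of radius $R$. For $r=1,2,3$, it satisfies
$$\|\Pi_R(y)\|\le\min\{\|y\|,2R\},\qquad \|D^r\Pi_R\|\le CR^{1-r},\qquad D\Pi_R(y)y=\gamma(y)\Pi_R(y),\tag{6}$$
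where $\gamma(y)\in[0,1]$ by concavity.

**The components.** For $(y,w)\in\mathbb R^k\times\mathbb R^k$, let $\bar y=\Pi_R(y)$ and $\bar w=\Pi_{R'}(w)$. For $j\in[T]$, set
$$a_j=\langle u_{j,0},\bar y\rangle,\qquad b_j=\langle u_{j,L},\bar y\rangle,\qquad t_j=\langle v_j,\bar w\rangle.$$
Define
$$F_i(y,w)=(1+\lambda)\|y\|^2-\bar y^{\mathsf T}A_i\bar y+\lambda\|w\|^2+\kappa\Phi(a,b,t),\qquad F=\frac1n\sum_iF_i.$$

Let $\mathcal E$ be the event that
$$\|U^{\mathsf T}U-I\|\le\frac\lambda8,\qquad \|V^{\mathsf T}V-I\|\le\frac1{8R'},\qquad \max_i\|W_i\|\le3,\qquad \tau\|\bar W\|\le\frac\lambda8.$$
Apply Lemma 4 to $U$, $V$, each $W_i$, and $\sqrt n\,\bar W$. By (5), we have $\sqrt{LM/k}\le CL^{-3}$, $\sqrt{T/k}\le L^{-3}/R'$ and $n\le e^{CL}$. Hence $\Pr(\mathcal E)\ge0.9$.

### D.2 Regularity

**Lemma 5.** The function $\Gamma$ and its first three derivatives are bounded by $C$, uniformly in $T$ and in $\eta\le1$. Moreover,
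$$\|D^2\Phi\|,\ \|D^3\Phi\|\le C,\qquad \|\nabla_{a,b}\Phi\|\le C(1+\|a\|+\|b\|),\qquad \|\nabla_t\Phi\|\le C\sqrt T,\tag{7}$$
$$\Phi\ge-C\|a-b\|^2-CT,\qquad \langle(a,b),\nabla_{a,b}\Phi\rangle\ge-C\|a-b\|^2-C.\tag{8}$$

*Proof.* Consider the unit vector $\psi(\phi)=\bigotimes_j(\cos\phi_j,\sin\phi_j)$, whose coordinates are indexed by bit strings. We can write $\Gamma=\langle\psi,\mathcal D\psi\rangle$ with $\mathcal D$ diagonal. The entry of $\mathcal D$ at a string is $h_j$ if its first zero is in position $j$, and $0$ if it has no zero.

With independent uniform signs $\varepsilon_j$,
$$\langle\psi(\phi+sz),\psi(\phi+s'z)\rangle=\prod_j\cos((s-s')z_j)=\mathbb E\exp\Big(\mathrm i(s-s')\sum_j\varepsilon_jz_j\Big).$$
Differentiating $r\le3$ times in each of $s$ and $s'$ gives
$$\|\partial_z^r\psi\|^2=\mathbb E\Big(\sum_j\varepsilon_jz_j\Big)^{2r}\le15\|z\|^{2r}.$$
By polarization, the first three derivatives of $\psi$ are bounded. The same is true of the coordinatewise map $t\mapsto\phi$. The matrix $\mathcal D$ and its derivatives are bounded in operator norm. The chain and product rules now give the claim for $\Gamma$. The other terms of $\Phi$ are separable, so (7) follows.

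Next, let $g(a)$ be either $\theta(a)$ or $a\theta'(a)$. In both cases $g\ge0$ and $|g''|\le C$, which implies $(g')^2\le2Cg$. Taylor's formula then gives
$$g(a)\le2g(b)+C(a-b)^2.$$
This controls the $\theta$ terms in (8). For the remaining terms, note that $\beta$, $\Gamma$, $a\Lambda'(a)$ and $b\Psi'(b)$ are bounded, and that $\sum_j\alpha_j\le1$. ∎

Assume $\mathcal E$ from here to the end of Section D.3. Let $q(y)=(1+\lambda)\|y\|^2-y^{\mathsf T}\bar Ay$. With $p=U^{\mathsf T}y$,
$$y^{\mathsf T}Sy=\|p\|^2-\frac12\sum_{m,l}(p_{m,l}-p_{m,l-1})^2.\tag{9}$$
Each cycle consists of two paths of length $L$ between positions $0$ and $L$. The Cauchy–Schwarz inequality on these paths yields
$$q(\bar y)\ge\tfrac34\lambda\|\bar y\|^2+\|a-b\|^2/L.\tag{10}$$
In particular, the quadratic form $q$ is convex. We choose $c_1\le1$ so that $C\kappa\le1/L$ for the constant in (8).

**Lemma 6.** For an absolute constant $C_0$,
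$$\|\nabla F_i-\nabla F\|\le C_0\tau R,\qquad \|D^2F_i\|\le C_0\tau,\qquad \|D^3F_i\|\le C_0(1+\tau/R),$$
and $F(0)-\inf F\le C_0T$.

*Proof.* By (6), the $r$th derivative of $\bar y^{\mathsf T}A\bar y$ has norm at most $C\|A\|R^{2-r}$. We have $\|A_i\|\le5\tau$ and $\|A_i-\bar A\|\le6\tau$.

The term $\kappa\Phi$ is common to all components. By (7), $\|\nabla_{a,b}\Phi\|\le CR$ and $\|\nabla_t\Phi\|\le CR'$. Together with (6) and (7), this bounds its second and third derivatives in $(y,w)$ by $C$.

Finally, $F(0)=0$, while (8) and (10) give $F\ge q(\bar y)+\kappa\Phi\ge-CT$. ∎

### D.3 No Second-Order Stationary Point before the Last Stage

**Lemma 7.** Suppose that $|t_T|<1$ at a point.

- If $\iota=0$, then $\|\nabla F\|\ge\lambda$ there.
- If $\iota=1$, then $\|\nabla F\|\ge\lambda R/2$, or $\nabla^2F$ has an eigenvalue at most $-\lambda$.

*Proof.* We first treat distant points. By (6), (8) and (10),
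$$\langle y,\nabla_yF\rangle=2(1+\lambda)\|y\|^2+\gamma(y)\Big[-2\bar y^{\mathsf T}\bar A\bar y+\kappa\langle(a,b),\nabla_{a,b}\Phi\rangle\Big]\ge\lambda\|y\|^2-1,$$
because the bracket is at least $-(2+\lambda)\|\bar y\|^2-1$. Hence $\|y\|\ge R$ implies $\|\nabla F\|\ge\lambda R/2$. If $\|w\|\ge R'$, then $\|\nabla_wF\|\ge2\lambda R'-C\sqrt T\ge\lambda R$.

We may therefore assume that $\|y\|<R$ and $\|w\|<R'$. Near such a point,
$$F=q(y)+\lambda\|w\|^2+\kappa\Phi.$$

Let $\mathbf 1_j$ be the indicator vector of cycle $j$, and define
$$z_j=U(U^{\mathsf T}U)^{-1}\mathbf 1_j,\qquad z'_j=V(V^{\mathsf T}V)^{-1}e_j.$$
Moving $y$ along $z_j$ changes $a_j$ and $b_j$ at unit speed. Moving $w$ along $z_j'$ changes $t_j$ at unit speed. In each case, all other arguments of $\Phi$ stay fixed. From $\mathcal E$ and (9),
$$\|z_j\|^2\le3L,\qquad q(z_j)\le4\lambda L,\qquad \|z'_j\|^2\le2,\qquad |\langle w,z_j'\rangle-t_j|\le1.$$

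*Case 1: some $\hat t_j$ lies in $[2,3]$.* For small $\eta$, Lemma 5 gives $\partial_{t_j}^2\Phi\le-1+C\eta\le-\eta^2$. If $\iota=0$, the same bound holds for $\partial_{t_j}\Phi$.

For $\iota=1$, the second derivative of $F$ along $z'_j$ is at most $4\lambda-\kappa\eta^2\le-2\lambda$. For $\iota=0$, the first derivative is at most $2\lambda(t_j+1)-\kappa\eta^2\le-2\lambda$. Both claims follow.

In the remaining cases, no $\hat t_r$ lies in $[2,3]$. Let $j$ be the first index with $\hat t_j<2$, which exists because $|t_T|<1$. Then $\Gamma=h_j$ in a neighborhood of the point.

*Case 2: $|b_j|\ge2$.* Now $\Phi$ depends on $t_j$ only through $\beta(\hat t_j)+\eta^2\Lambda(t_j)$. If $t_j\ge-4$, which is automatic for $\iota=1$, the derivative bounds $-\eta^2$ of Case 1 hold again, and so does its conclusion. If $\iota=0$ and $t_j<-4$, then $\partial_{t_j}\Phi\le0$, so the derivative of $F$ along $z_j'$ is at most $-6\lambda$.

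*Case 3: $|b_j|<2$ and $\iota=1$.* The second derivative of $\Phi$ along $z_j$ is at most
$$-\theta''(a_j)+\eta\Lambda''(a_j)+C\eta^2\le-\eta/2.$$
Here we used $\Lambda''(a_j)\le-1$ when $|a_j|\le4$, and $\theta''(a_j)=1$ otherwise. The second derivative of $F$ along $z_j$ is therefore at most
$$8\lambda L-\kappa\eta/2\le-3\lambda L\le-\lambda\|z_j\|^2.$$

*Case 4: $|b_j|<2$ and $\iota=0$.* Convexity gives $\langle\nabla q(y),5z_j-y\rangle\le q(5z_j)-q(y)$. With (10), this yields
$$\langle\nabla_yF,5z_j-y\rangle\le100\lambda L-\tfrac34\lambda\|y\|^2-\frac{(a_j-b_j)^2}L+\kappa\eta\Lambda'(a_j)(5-a_j)+C\kappa\eta^2.$$
The product $\Lambda'(a_j)(5-a_j)$ is never positive, and it is at most $-1$ when $|a_j|\le4$. When $|a_j|>4$, we have $(a_j-b_j)^2/L\ge4/L\ge\kappa\eta$.

Since $\kappa\eta/2\ge120\lambda L$, the right side is at most $-\lambda(20L+\frac34\|y\|^2)$. On the other hand,
$$\|5z_j-y\|\le5\sqrt{3L}+\|y\|\le20L+\tfrac34\|y\|^2.$$
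Hence $\|\nabla F\|\ge\lambda$. ∎

### D.4 The Cost of Reaching the Last Stage

In this subsection we do not condition on $\mathcal E$. Let $N=\lfloor k\tau^2/8\rfloor$.

**Lemma 8.** A ZO algorithm that makes fewer than $TN$ queries to $F_1,\dots,F_n$ outputs a point with $|t_T|<1$ with probability at least $0.9$.

*Proof.* Fix the algorithm's random seed. Pad its queries, and count its output as query number $TN$. Divide the queries into $T$ phases of length $N$.

*Step 1: a censored oracle.* Call a query in phase $j$ *quiet* if
$$|b_r|<1\ \text{ and }\ |t_r|<1\quad(r\ge j),\qquad |a_r|<1\quad(r>j).$$
Let $\Phi_j$ be $\Phi$ with these arguments replaced by zero. Near a quiet query, $\alpha_r=0$ for $r>j$ and $\Psi(b_j)=0$, and the affected $\theta$ and $\beta$ terms vanish. Thus $\Phi=\Phi_j$ there.

Run the algorithm against the oracle that uses $\Phi_j$ in phase $j$. If every query of this run is quiet, then by induction it coincides with the true run, and its output has $|t_T|<1$. It therefore suffices to analyze the censored run.

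*Step 2: reduction to linear measurements.* At the start of phase $j$, disclose cycles $1,\dots,j-1$, the vectors $v_1,\dots,v_{j-1}$, and $u_{j,0}$. These determine $\Phi_j$ as a function of $(y,w)$. A reply is then equivalent to the measurement $\langle\bar y\bar y^{\mathsf T},A_i\rangle$.

Orthonormalize each measurement matrix against the earlier ones for the same index $i$. Adaptively chosen orthonormal measurements of a matrix with independent, identically distributed centered Gaussian entries are independent Gaussians. The $s$th observation therefore has the form
$$Y_s=\langle X_s,S\rangle+\frac\tau{\sqrt k}\zeta_s,\qquad \|X_s\|_F\le1.\tag{11}$$
Here $X_s$ is determined by the earlier observations and disclosures. The variable $\zeta_s$ is standard normal and independent of $U$, $V$ and the past. A redundant measurement is represented by $X_s=0$ and fresh noise. This accounts for arbitrary reuse of samples.

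*Step 3: the posterior of one vector.* Fix $j$ and $l$, and write $u=u_{j,l}$. Set $s_l=jN$ if $l\ne0$, and $s_0=(j-1)N$. The vector $u$ is undisclosed during the first $s_l$ queries. For $s\le s_l$, let $\mathcal G_s$ be generated by $Y_1,\dots,Y_s$ and by all columns of $U$ and $V$ other than $u$.

The mean in (11) equals $\langle u,g_s\rangle$ plus a $\mathcal G_{s-1}$-measurable term, where
$$g_s=X_su_{j,l-1}+X_s^{\mathsf T}u_{j,l+1}$$
is also $\mathcal G_{s-1}$-measurable. By Bayes' rule, $u$ is Gaussian given $\mathcal G_s$. Its conditional mean $\mu_s^l$ is a martingale, and its conditional covariance is
$$\Sigma_s=\frac1k\Big(I+\tau^{-2}\sum_{r\le s}g_rg_r^{\mathsf T}\Big)^{-1}\preceq\frac Ik.$$
Since $I-(I+B)^{-1}\preceq B$ for $B\succeq0$,
$$\mathbb E\|\mu_{s_l}^l\|^2=1-\mathbb E\operatorname{tr}\Sigma_{s_l}\le\frac1{k\tau^2}\sum_{s\le s_l}\mathbb E\|g_s\|^2.\tag{12}$$

*Step 4: queries before phase $j$.* During the first $j-1$ phases, the run depends on cycles $j,\dots,M$ only through $S$. Permuting these cycles leaves $S$ unchanged and preserves their joint law. Hence, for $s\le(j-1)N$ and every $l$,
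$$\mathbb E\|X_su_{j,l}\|^2=\frac{\mathbb E\sum_{m\ge j}\|X_su_{m,l}\|^2}{M-j+1}\le\frac{\mathbb E\|U\|^2}{M-T}\le\frac CM.\tag{13}$$
We used $\|X_sU\|_F\le\|U\|$ and Lemma 4. The same bound holds with $X_s^{\mathsf T}$ in place of $X_s$. In particular, (12) gives
$$\mathbb E\|\mu^0_{s_0}\|^2\le CT/M.\tag{14}$$

*Step 5: queries during phase $j$.* Put $E_l=\mathbb E\|\mu^l_{jN}\|^2\le1$ for $l\ne0$, and put $E_0=1$. For every $s$ in phase $j$,
$$\mathbb E\|X_su_{j,l}\|^2\le E_l+1/k,\tag{15}$$
and likewise for $X_s^{\mathsf T}$. For $l=0$, this follows from $\mathbb E\|u_{j,0}\|^2=1$. For $l\ne0$, condition on $\mathcal G_{s-1}$. The conditional mean contributes at most $\mathbb E\|\mu^l_{s-1}\|^2\le E_l$, and the covariance contributes at most $1/k$.

Substitute (13) and (15) into (12). Since $N\le k\tau^2/8$ and $k\ge M$,
$$E_l\le\tfrac14(E_{l-1}+E_{l+1})+CT/M\qquad(l\ne0).$$
Induction on $r$ shows that $E_l\le2^{-r}+2CT/M$ whenever $l$ has cyclic distance at least $r$ from $0$. Consequently,
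$$E_L\le2^{-L}+CT/M.\tag{16}$$

*Step 6: all queries are quiet.* Take $l\in\{0,L\}$. Doob's inequality, with (14) and (16), gives
$$\Pr\Big[\max_{s\le s_l}\|\mu_s^l\|\ge\frac1{4R}\Big]\le16R^2(2^{-L}+CT/M).$$
Outside this event, $|\langle\mu^l_{s-1},\bar y_s\rangle|<1/2$ for all $s\le s_l$.

Given $\mathcal G_{s-1}$, the remainder $\langle u_{j,l}-\mu^l_{s-1},\bar y_s\rangle$ is a centered Gaussian with variance at most $4R^2/k$. Also, $v_j$ is independent of the first $j$ phases. During those phases, $\langle v_j,\bar w_s\rangle$ is therefore conditionally a centered Gaussian with variance at most $4R'^2/k$.

A union bound over $j$ and $s$ shows that some query fails to be quiet with probability at most
$$32TR^2(2^{-L}+CT/M)+6T^2N\exp\big(-k/(32R'^2)\big).$$
By (5), the first term is at most $C/L$. With $x=k/R'^2\ge L^6$, the second is at most $xe^{CL-x/32}$. The sum is below $0.1$ for large $L$. ∎

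### D.5 Proof of Theorem 3

Let $k=\lfloor d/2\rfloor$, ignoring one coordinate if $d$ is odd. Take $x_0=0$. For scales $\omega,s>0$, set
$$f_i(x)=\omega s^2F_i(x/s),\qquad T=\lfloor\Delta/(C_0\omega s^2)\rfloor.$$
By Lemma 6, Assumption 1 holds on $\mathcal E$ provided that
$$C_0\omega s\tau R\le\sigma,\qquad C_0\omega\tau\le\ell,\qquad \frac{C_0\omega}s\Big(1+\frac\tau R\Big)\le\rho.\tag{17}$$

**Part (a).** Choose $\iota=0$ and
$$L=\lceil3\log_2(1/\epsilon)\rceil,\quad R=L^2,\quad s=\frac\sigma\nu,\quad \omega=\frac{2\epsilon}{\lambda s},\quad \tau=\frac\sigma{C_0\omega sR}.$$
Up to absolute constants and powers of $L$, we have $T\asymp\Delta\nu/(\sigma\epsilon)$ and $\tau\asymp\sigma/\epsilon$. Thus (5) holds for small $\epsilon$ and $d\ge\epsilon^{-3}$.

The three left sides in (17) are at most $\sigma$, $\nu/R$ and $2\nu^2/(R\sigma)$, so (17) holds. By Lemma 7, every point with $|t_T|<1$ has $\|\nabla f\|\ge\omega s\lambda=2\epsilon$.

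**Part (b).** Choose $\iota=1$ and
$$L=\lceil7\log_2(1/\delta)\rceil,\quad \omega=\frac{4\delta}\lambda,\quad s=\frac{2C_0\omega}\rho,\quad \tau=\frac\nu{2C_0\omega},\quad R=\frac\sigma{\nu s}.$$
Up to absolute constants and powers of $L$, we have $T\asymp\rho^2\Delta/\delta^3$, $\tau\asymp\nu/\delta$ and $R\asymp\sigma\rho/(\nu\delta)$. Thus (5) holds for small $\delta$ and $d\ge\delta^{-9}$.

The three left sides in (17) equal $\sigma/2$, $\nu/2$ and $\rho/2+\nu^2/(2\sigma)$, so (17) holds. By Lemma 7, every point with $|t_T|<1$ either has a Hessian eigenvalue at most $-4\delta$ or satisfies
$$\|\nabla f\|\ge\omega s\lambda R/2=2\sigma\delta/\nu\ge2\epsilon.$$

**Conclusion.** In both parts, on $\mathcal E$, no point with $|t_T|<1$ is an $(\epsilon,\delta)$-SOSP. Suppose that $Q<TN$. By Lemma 8 and $\Pr(\mathcal E)\ge0.9$, with probability at least $0.8$ the instance satisfies Assumption 1 and the algorithm fails. Averaging gives a fixed admissible instance with failure probability at least $0.8$, a contradiction.

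Hence $Q\ge TN\ge Td\tau^2/C$. Substituting the values of $T$ and $\tau$ proves both bounds. ∎

### D.6 Proofs of Corollary 1 and Remark 3

**Proof of Corollary 1.** Suppose first that $\delta\le\sqrt{\rho\epsilon}$. For small $\epsilon$,
$$\frac{\sigma^2}{\epsilon^2}\le\frac{\sigma\nu\Delta}{\epsilon^3},\qquad 1\le\frac{\rho^2\Delta}{\delta^3},\qquad \sqrt{\frac\ell\delta}\le\frac{\nu^2}{\delta^2}.$$
Theorems 2 and 3 therefore match.

For $\delta\ge\sqrt{\rho\epsilon}$ and $\epsilon\le\sigma$, we have $\rho^2\nu^2/\delta^5\le\sigma\nu/\epsilon^3$. In that range, apply Theorem 2 with curvature tolerance $\sqrt{\rho\epsilon}$, together with Theorem 3(a). ∎

**Proof of Remark 3.** The true and censored functions agree in a neighborhood of a quiet query, so their derivatives agree there too. Consider a censored reply consisting of a value, a gradient and a Hessian-vector product. It is determined by the products of $A_i$ and $A_i^{\mathsf T}$ with two known vectors, and hence by $4k$ linear measurements.

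The proof of Lemma 8 allows arbitrary linear measurements in (11). It therefore applies with $\lfloor N/(4k)\rfloor$ such calls in each phase. Section D.5 then gives the lower bound $T\tau^2/C$. ∎
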